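# Short Proofs on Randomization and Additional Information in Inductive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot learning of recursive functions can be strengthened by coin tosses, or by an upper bound on a program for the target. Freivalds, Karpinski and Smith showed that these extensions are independent, and that a class learnable in both ways needs neither. Their one long proof is a stage construction of a finitely standardizable class that admits no constant bound on mindchanges. We replace it with a one-line definition: take the recursive functions that vanish beyond their own minimal index. We also prove the two separations that they state without proof when establishing independence. No recursion theorem is used.

## 1 Introduction

A learner in inductive inference reads the values of a recursive function and tries to name a program for it. In finite identification it has one attempt. Freivalds, Karpinski and Smith [FKS 96] compared two ways of helping such a learner: randomization and additional information. This note gives a simpler proof of their principal conclusion. It uses only universal simulation, the s-m-n theorem and the undecidability of the halting problem.

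Fix any Gödel numbering $\varphi$, and let $\mathcal R$ be the set of total recursive functions. For $f\in\mathcal R$, write $\min_\varphi f$ for the least index of $f$, and $f^{[n]}$ for the string $(f(0),\dots,f(n))$. A string $\sigma$ of natural numbers has length $|\sigma|$. Juxtaposition is concatenation, so $\sigma a0^\infty$ is the function whose values are $\sigma$, then $a$, then zeros. Below, $\mathcal C$ is a subclass of $\mathcal R$.

**Definition 1.1** *$\mathcal C\in FIN$ if some machine, reading any $f\in\mathcal C$, halts with an index of $f$. We write $\mathcal C\in FIN^+$ if some machine does this whenever it is also given a number $b\ge\min_\varphi f$.*

Randomized finite identification goes back to Freivalds [Fre 79].

**Definition 1.2** *$\mathcal C\in randFIN(p)$ if some machine with a fair coin, reading any $f\in\mathcal C$, halts with an index of $f$ with probability at least $p$. The union of these types over $p>1/2$ is $randFIN$.*

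A machine may instead receive a program for the target and be asked for a standard one. The resulting type differs from $FIN$, a result that [FKS 96] attributes to [FKW 84].

**Definition 1.3** *$\mathcal C$ is finitely standardizable, or $\mathcal C\in FSTAND$, if some partial recursive function maps, for each $f\in\mathcal C$, all indices of $f$ to one and the same index of $f$.*

Gold [Go 67] allowed the learner to revise its answer.

**Definition 1.4** *$\mathcal C\in EX$ if some machine, reading any $f\in\mathcal C$, makes conjectures that converge to an index of $f$. If it also replaces a conjecture by a different one at most $n$ times on each $f\in\mathcal C$, then $\mathcal C\in EX_n$. Such a replacement is a mindchange.*

For such a machine $M$, let $M(\sigma)$ be its latest conjecture within $|\sigma|$ steps on the data $\sigma$, or the symbol $?$ if there is none. This map is total recursive, equals $?$ on the empty string, and has the same limit as the conjectures on every function that $M$ identifies.

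**Main Theorem** (Freivalds, Karpinski, Smith [FKS 96])

1. $FSTAND\not\subseteq\bigcup_n EX_n$.
2. $FIN^+\not\subseteq EX$.
3. $randFIN\not\subseteq FIN^+$.
4. $FIN^+\cap randFIN=FIN$.

*In particular, neither of $FIN^+$ and $randFIN$ contains the other.*

These parts are Theorems 10, 8, 12 and 13 of [FKS 96], respectively.

The chief simplification is in part 1. The original proof, the only earlier one we know, proceeds in stages. It enumerates a set of pairs, adds functions to an auxiliary class, and removes them again when a simulated program passes a three-part test. Its standardizer then searches the enumerated pairs. This arranges that each surviving function is constant beyond each of its indices. But a standardizable class need not be effectively presented, so that property can serve as the definition. We take

$$\mathcal U=\{f\in\mathcal R:\ f(x)=0\text{ for all }x>\min\nolimits_\varphi f\}.$$

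The stages, removals and search all disappear, leaving one counting argument.

The ingredients have precedents. The counting argument, and the idea of producing a class without isolated points, are in [FKS 96]. Brattka [Bra 23, proof of Theorem 15] uses a halting oracle to build sequences that have converged by the position of any of their indices, in order to obtain a Weihrauch reduction. Hoyrup and Rojas [HR 17, Theorem 4.1], presenting an example of Friedberg [Fri 58], use a complexity bound to decide how much input to read.

Parts 2 and 3 are stated without proof in [FKS 96], where part 3 is said to rest on Smullyan's mutual recursion theorem. Here part 2 follows from a variant of $\mathcal U$, and part 3 from the halting problem. Part 4 already has a one-paragraph proof in [FKS 96]. We include that argument for completeness and do not claim to simplify it.

| Class | Lies in | Lies outside |
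|---|---|---|
| $\mathcal V$ (Theorem 1) | $randFIN(2/3)$ | $FIN^+$ |
| $\mathcal U$ (Theorem 2) | $FSTAND$ and $FIN^+$ | every $EX_n$ |
| $\mathcal W$ (Theorem 3) | $FIN^+$ | $EX$ |

Figure 1. The separating classes

## 2 Finite identification with coin tosses

Let $z_e=e0^\infty$. Let $h_e(0)=e$, and for $x\ge1$ let $h_e(x)$ be $1$ if $\varphi_e(e)$ halts within $x$ steps, and $0$ otherwise. Indices of both functions can be computed from $e$, and $z_e\ne h_e$ exactly when $\varphi_e(e)$ halts.

The next proof combines a two-out-of-three strategy, of the kind used by Freivalds [Fre 79], with the halting-time argument of [HR 17, Proposition 3.1].

**Theorem 1** *The class $\mathcal V=\{z_e,h_e: e\ge 0\}$ satisfies:*

1. $\mathcal V\in randFIN(2/3)$,
2. $\mathcal V\notin FIN^+$.

**Proof.** 1. Read $e=f(0)$. Toss pairs of coins until the result is not two heads, and so choose uniformly among three actions:

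- a) output an index of $z_e$;
- b) output an index of $h_e$;
- c) search for an $x$ with $z_e(x)\ne h_e(x)$, and output an index of whichever function agrees with $f$ at $x$.

If $z_e=h_e$, then a) and b) succeed. Otherwise c) succeeds, and so does one of a) and b).

2. Suppose $F$ witnesses $\mathcal V\in FIN^+$. Given $e$, compute indices of $z_e$ and $h_e$, and let $b$ be their maximum. Run $F(b,z_e)$ until it halts, and take $u$ such that it has read nothing beyond $z_e^{[u]}$. If $h_e^{[u]}=z_e^{[u]}$, then $F(b,h_e)$ returns the same index, so $h_e=z_e$. Thus $\varphi_e(e)$ halts exactly when $h_e^{[u]}\ne z_e^{[u]}$. This decides the halting problem, a contradiction. □

## 3 Identification with a bound on the index

**Lemma 3.1** *For every string $\sigma$, all but finitely many $a$ satisfy $\min_\varphi(\sigma a0^\infty)\ge|\sigma|$.*

**Proof.** These functions are distinct, and only $|\sigma|$ indices are smaller than $|\sigma|$. □

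**Theorem 2** *The class $\mathcal U=\{f\in\mathcal R: f(x)=0\text{ for all }x>\min_\varphi f\}$ satisfies:*

1. $\mathcal U\in FSTAND\cap FIN^+$,
2. *$\mathcal U\notin EX_n$ for every $n$.*

**Proof.** 1. Given a string $\sigma$, delete its trailing zeros and compute from what remains an index $s(\sigma)$ of $\sigma0^\infty$. If $f\in\mathcal U$ and $b\ge\min_\varphi f$, then $f=f^{[b]}0^\infty$. Hence $s(f^{[b]})$ is an index of $f$ that does not depend on $b$. So $(b,f)\mapsto s(f^{[b]})$ is a $FIN^+$-learner for $\mathcal U$, and $i\mapsto s(\varphi_i^{[i]})$ standardizes $\mathcal U$.

2. Let $M$ identify $\mathcal U$ in the limit. By Lemma 3.1, every string $\sigma$ has two different extensions $\sigma a0^\infty$ in $\mathcal U$. On at least one of them, $M$ must converge to an index other than $M(\sigma)$. So every string can be extended to make $M$ issue a new conjecture. Do this $n+2$ times in succession, and extend the resulting string to a member of $\mathcal U$. On this member, $M$ makes at least $n+1$ mindchanges. □

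To defeat all limit learners, we replace the rule "continue with zero" by a rule that provokes mindchanges. This kind of diagonalization is classical [Go 67, Bar 74, CS 83], and partial recursive next-value rules were studied by Podnieks [Pod 74]. The point here is to make the rule binding from the minimal index onward.

Let $M_0,M_1,\dots$ effectively list all partial recursive maps from strings to numbers and $?$. For a nonempty string $\sigma$, let $e$ be its first entry, and let $\sigma^-$ be $\sigma$ without its last entry. Define a partial recursive function $P$ by first computing $M_e(\sigma)$ and $M_e(\sigma^-)$.

- If they are equal, put $P(\sigma)=0$.
- If they differ, search for $a,t\ge0$ such that $M_e(\sigma a0^t)$ is defined and differs from $M_e(\sigma)$. Put $P(\sigma)=a$ for the first pair found.

**Theorem 3** *The class $\mathcal W=\{f\in\mathcal R: f(x+1)=P(f^{[x]})\text{ for all }x\ge\min_\varphi f\}$ satisfies:*

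1. $\mathcal W\in FIN^+$,
2. $\mathcal W\notin EX$.

**Proof.** 1. Given $b\ge\min_\varphi f$, output a program that starts with $f^{[b]}$ and repeatedly appends the value of $P$ on the string built so far.

2. Suppose $M$ identifies $\mathcal W$ in the limit, and choose $e$ such that $M_e$ is the total map $\sigma\mapsto M(\sigma)$. Start with the one-entry string $(e)$ and repeatedly append the value of $P$.

Suppose the process never gets stuck. Then it computes some $g\in\mathcal W$. Since $M$ starts at $?$ and converges on $g$ to an index, there is a longest initial segment $\sigma$ of $g$ with $M(\sigma)\ne M(\sigma^-)$. On all longer initial segments $P$ is zero, so $g=\sigma a0^\infty$ with $a=P(\sigma)$. By the choice of $a$, the value of $M$ changes again along $g$, a contradiction.

Suppose instead that the process reaches a string $\sigma$ with $P(\sigma)$ undefined. Since $M$ is total, the search has failed, so $M(\sigma a0^t)=M(\sigma)$ for all $a,t\ge 0$. Hence $P(\sigma a0^t)=0$ for all $a,t\ge0$. By Lemma 3.1, infinitely many of the functions $\sigma a0^\infty$ therefore lie in $\mathcal W$. But $M$ has the same limit on all of them, again a contradiction. □

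## 4 Incompatibility and independence of the two extensions

The argument for the following theorem is that of [FKS 96].

**Theorem 4** $FIN^+\cap randFIN=FIN$.

**Proof.** A learner can ignore a bound or a coin, so $FIN$ is contained in both types.

Conversely, let $F$ witness $\mathcal C\in FIN^+$, let $R$ witness $\mathcal C\in randFIN$, and let $f\in\mathcal C$. Let $E_b$ be the event that $R$, reading $f$, halts within $b$ steps with an output at most $b$. Its probability can be computed exactly from $f$ by trying all $2^b$ sequences of tosses. These events increase to the event that $R$ halts with an output, so a search finds $b$ with $\Pr(E_b)>1/2$. The event that $R$ is correct also has probability above $1/2$, and therefore meets $E_b$. Hence $b\ge\min_\varphi f$, and a deterministic learner can output $F(b,f)$. □

Theorems 2, 3, 1 and 4 give parts 1, 2, 3 and 4 of the Main Theorem, respectively. Finally, $\mathcal U$ lies in $FIN^+$ but not in $FIN$, because $FIN\subseteq EX_0$. Theorem 4 then gives $\mathcal U\in FIN^+\setminus randFIN$, while Theorem 1 gives $\mathcal V\in randFIN\setminus FIN^+$. This proves independence.
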